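# Asymmetry and Pooling in Robust Newsvendor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean-variance-semivariance newsvendor model measures the asymmetry of one demand by its normalized semivariance. Stock is often held against a sum of demands, and a sum does not inherit this parameter. We ask how much of the information survives when $n$ independent nonnegative demands with the same known mean, variance and semivariance are pooled. For identically distributed demands and every $n$, we find the exact range of the normalized semivariance of the total. As $n\to\infty$, this range tends to $[0,a]$ for an explicit number $a$. The same number determines the worst-case profit to order $\sqrt n$: a share $1-a$ of the variance is necessarily normal, and the rest may arrive in upward jumps. We prove that the limiting worst case is either normal or a normal plus one scaled Poisson variable whenever $a\le\frac12$, and for every $a$ when the standardized order lies outside an explicit bounded interval. This gives the limiting robust order for all prices when $a\le\frac12$, and for all $a$ when the critical fractile is at least $0.9$. When $a\le\frac12$ and the fractile is at most $\frac12$, that order is the ordinary normal quantile.

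## 1 Introduction

A newsvendor who does not know the demand distribution can maximize the worst-case expected profit over all distributions that match a few known moments. Scarf [13] solved this problem when the mean $\mu$ and variance $\sigma^2$ are known. Natarajan, Sim and Uichanco [9] added the normalized semivariance $s$, which records how the variance is split above and below the mean. Their closed-form policy orders above the mean when the critical fractile exceeds $\frac12(1+s)$.

These models concern a single demand. A warehouse serves many stores, and an order often covers many days. Under independence, means and variances add, which is the basis of risk pooling (Eppen [3]). Semivariances do not add. What does the asymmetry of the parts tell the newsvendor about the total?

One might expect the central limit theorem to erase the information, since the total becomes symmetric for any fixed demand distribution. But the convergence is not uniform over the ambiguity set, and nature may choose a different distribution for each $n$. One might instead keep $s$ and apply the single-demand formula to the total. We will see that this does not give a valid bound.

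An example shows what is at stake. Let each demand have $\mu=100$, $\sigma=50$ and $s=0$, and let the unit cost be 5% of the price $p$. For large $n$, measure the profit lost to uncertainty in units of $p\sigma\sqrt n$. Scarf's bound for the total is $0.218$. The mean-variance bound of Li and Prokhorov [7], which uses independence, is $0.215$. The normal approximation predicts $0.103$ but guarantees nothing. With semivariance information, the best possible guarantee is about $0.146$.

Li and Prokhorov [7] is the closest work on pooled robust inventory, and it uses no asymmetry information. Guo et al. [5] study two pooled demands with known covariance. Our methods are closer to the literature on extremal sums. Mattner [8] reduced a sharp bound on mean absolute deviations to a minimization over binomial laws. Bentkus [1] and Pinelis [12] compare sums with two-point and normal laws through squared losses $(t-x)_+^2$, and Section 2 adapts that method. Pinelis [10] obtained normal-plus-Poisson extremal laws for cubic losses of summands that are bounded above. From Pinelis [11] we take the idea of varying the Lévy measure of a maximizer. These comparisons need losses that are smoother than the newsvendor's. For piecewise linear losses, Kaas [6] gives partial results for compound Poisson sums with a fixed rate.

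Our results are the following.

1. *Exact range of pooled asymmetry.* For $n$ independent, identically distributed demands, both ends of the range of the pooled normalized semivariance are given by one-variable minimizations. The range tends to $[0,a]$, where
$$a=1-\frac{(1-s)\mu^2}{2\mu^2-(1-s)\sigma^2}.$$

2. *A limit model.* The standardized worst-case shortage converges to a maximum over infinitely divisible laws with upward jumps and normal variance at least $1-a$.

3. *A single jump size.* This maximization is infinite dimensional, and the law depends nonlinearly on the decision variable. We show that every maximizer has at most one jump size if $a\le\frac12$, or if the standardized order lies outside $\big(-a/(2\sqrt{1-a}),\sqrt{a/2}\,\big)$. This is the main result. In the remaining case we prove only that there are finitely many jump sizes.

4. *Ordering rules for large $n$.* If $a\le\frac12$, the threshold $\frac12(1+s)$ is replaced by $\frac12$. For every $a$, as the fractile tends to one, semivariance information asymptotically multiplies the mean-variance cost by $\sqrt a$.

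Section 2 studies the asymmetry of the total. Sections 3 and 4 treat the risk-neutral and the risk-averse newsvendor. All proofs are in Appendix A.

## 2 Asymmetry of Pooled Demand

The normalized semivariance of a demand $D$ with mean $\mu$ and variance $\sigma^2$ is
$$s=\frac{\mathrm E(D-\mu)_+^2-\mathrm E(\mu-D)_+^2}{\sigma^2}.$$
Let $\mathbb F$ be the set of distributions on $[0,\infty)$ with given $(\mu,\sigma,s)$. We assume that $\mu,\sigma>0$ and
$$\frac{\sigma^2-\mu^2}{\sigma^2+\mu^2}<s<1. \tag{2.1}$$
By [9, Proposition 2.1], the only other feasible value is the left endpoint, where $\mathbb F$ has one member. Define
$$m_1=\frac{1+s}{2}\sigma^2,\qquad m_2=\frac{1-s}{2}\sigma^2,\qquad b=1-\frac{m_2}{\mu^2},\qquad g=\frac{1-s}{2b},\qquad a=1-g.$$
Under (2.1), the numbers $b$, $g$ and $a$ lie in $(0,1)$.

Two families of distributions turn out to be extremal. Let $B_{n,\theta}$ be binomial with parameters $n$ and $\theta$. For $m\in I=[m_2/\mu,\sqrt{m_1m_2}/\sigma]$, put
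$$r=1-\frac{m^2}{m_1},\qquad l=\frac{\mu m-m_2}{\mu r-m},\qquad \pi_0=\frac{m-rl}{\mu-l}.$$
Let $\xi_m$ take the values $m_1/m$, $-l$ and $-\mu$ with probabilities $1-r$, $r-\pi_0$ and $\pi_0$. Write $T_{n,m}$ for the sum of $n$ independent copies of $\xi_m$.

**Theorem 2.1.** *Let $D_1,\dots,D_n$ be independent with a common distribution in $\mathbb F$, and let $s_n$ be the normalized semivariance of their sum. The possible values of $s_n$ form an interval with endpoints*
$$\underline s_n=\frac{2}{n\sigma^2}\min_{m\in I}\mathrm E(T_{n,m})_+^2-1,\qquad
\overline s_n=1-(1-s)\min_{1-b\le\theta\le\frac{1+s}2}\frac{\mathrm E(B_{n,\theta}-n\theta)_+^2}{n\theta(1-\theta)^2}.$$
*As $n\to\infty$, $\underline s_n\to0$ and $\overline s_n\to a$.*

*Proof.* See Appendix A.1.

Pooling can therefore create asymmetry. For $\mu=100$, $\sigma=50$ and $s=0$, the formula gives $\overline s_2=3-2\sqrt2\approx0.17$, and the limit is $a=3/7$. Negative asymmetry always disappears in the limit.

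## 3 Pooled, Risk-Neutral Newsvendor

### 3.1 The Limit Model

The newsvendor pays $c$ per unit and sells at price $p$, where $0<c<p$. The total demand is $D_1+\dots+D_n$, where the $D_i$ are independent with distributions in $\mathbb F$. Write the order as $q=n\mu+z\sigma\sqrt n$. The worst-case expected profit is
$$(p-c)n\mu-p\sigma\sqrt n\Big(V_n(z)+\frac cpz\Big),\qquad V_n(z)=\sup\,\mathrm E\Big(\frac{\sum_i(D_i-\mu)}{\sigma\sqrt n}-z\Big)_+. \tag{3.1}$$

For a probability measure $K$ on $[0,\infty]$, let $S_K$ have characteristic function
$$\exp\Big(-\frac{gt^2}{2}+a\int e_t(y)\,K(dy)\Big),\qquad e_t(y)=\frac{e^{ity}-1-ity}{y^2},$$
with $e_t(0)=-t^2/2$ and $e_t(\infty)=0$. Thus $K$ distributes the variance $a$ among jump sizes. Mass at $0$ adds to the normal part, and mass at $\infty$ is lost. Define
$$V(z)=\max_K\ \mathrm E(S_K-z)_+. \tag{3.2}$$

**Theorem 3.1.** *The maximum in (3.2) is attained, and $V_n\to V$ uniformly on $\mathbb R$. The limit is the same if the demands must be identically distributed. The function $V(z)+\frac cpz$ has a unique minimizer $z^*$. If $C^*$ is its minimum, every robust order is $n\mu+(z^*+o(1))\sigma\sqrt n$, and its worst-case profit is $(p-c)n\mu-(C^*+o(1))\,p\sigma\sqrt n$.*

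*Proof.* See Appendix A.2.

### 3.2 The Worst-Case Distribution

Let $Z$ be standard normal with density $\phi$ and distribution function $\Phi$, and put $\Psi(z)=\mathrm E(Z-z)_+$. For $y>0$, the point mass $K=\delta_y$ gives $S_K=\sqrt g\,Z+y(N-\lambda)$, where $N$ is an independent Poisson variable with mean $\lambda=a/y^2$. Its expected shortage is
$$W(z,y)=\sqrt g\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}\,\Psi\Big(\frac{z-(j-\lambda)y}{\sqrt g}\Big).$$
We set $W(z,0)=\Psi(z)$.

**Theorem 3.2.** *Fix $z$, and let $K$ be any maximizer in (3.2). Then $K$ is supported on finitely many points of $[0,\infty)$. Moreover:*

*(i) If $z\le-a/(2\sqrt g)$, or if $a\le\frac12$ and $z\le0$, then $K=\delta_0$ and $V(z)=\Psi(z)$.*

*(ii) If $z\ge\sqrt{a/2}$, or if $a\le\frac12$ and $z>0$, then $K=\delta_y$ and $V(z)=W(z,y)$ for some $y$ with*
$$2z\le y\le z+\sqrt{z^2+2}.$$

*Proof.* See Appendix A.3.

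The condition $a\le\frac12$ is equivalent to $s\le\sigma^2/(2\mu^2+\sigma^2)$, so it covers every $s\le0$. Some restriction on $a$ is needed in the second case of (i). Jensen's inequality gives $W(0,\sqrt{2a})\ge\sqrt{a/(2e)}$, which exceeds $\Psi(0)=1/\sqrt{2\pi}$ when $a>e/\pi$.

**Theorem 3.3.** *The limiting robust policy has the following form.*

*(i) If $\frac cp\ge\Phi\big(a/(2\sqrt g)\big)$, or if $a\le\frac12$ and $\frac cp\ge\frac12$, then $z^*=\Phi^{-1}(1-\frac cp)$ and $C^*=\phi(z^*)$.*

*(ii) If $\frac cp\le\frac1{10}$, or if $a\le\frac12$ and $\frac cp<\frac12$, then $z^*>0$ and $z^*$ attains*
$$C^*=\min_z\Big\{\max_{y\ge0}W(z,y)+\frac cpz\Big\}.$$

*(iii) For fixed $a$, as $\frac cp\to0$, we have $z^*\sim\frac12\sqrt{ap/c}$ and $C^*\sim\sqrt{ac/p}$.*

*Proof.* See Appendix A.4.

### 3.3 Comparing Policies

For one demand, the rule of [9] compares the critical fractile with $\frac12(1+s)$. For many demands with $a\le\frac12$, the safety factor $z^*$ is positive exactly when the fractile exceeds $\frac12$. Below that fractile, ambiguity costs nothing beyond the normal model to order $\sqrt n$.

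At high fractiles the asymmetry information keeps its value. For $\frac cp\le\frac12$, the mean-variance cost given by Li and Prokhorov [7, Corollary 4] tends, in our units, to $(1-\frac cp)\sqrt{-\log(1-\frac cp)}$. By Theorem 3.3(iii), the ratio of $C^*$ to this cost tends to $\sqrt a$ as $\frac cp\to0$. In the example of Section 1, numerical evaluation of Theorem 3.3(ii) gives $z^*\approx1.55$, $y\approx3.3$ and $C^*\approx0.146$.

Finally, suppose that the bound of [9] is applied to the total with $s$ unchanged. At $z=0$ it claims a standardized shortage of at most $\frac12\sqrt{1-s^2}$. Since $V(0)\ge1/\sqrt{2\pi}$, this claim fails for large $n$ whenever $s^2>1-2/\pi$.

## 4 Pooled, Risk-Averse Newsvendor

Let $D$ be the total demand and $M$ a profit target. Following [9], a risk-averse newsvendor with parameter $\alpha\in(0,1)$ minimizes the ambiguous Conditional Value-at-Risk
$$\inf_v\Big\{v+\frac1{1-\alpha}\sup\,\mathrm E\big(M-p\min\{D,q\}+cq-v\big)_+\Big\}$$
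over $q\ge0$. As in [4] and [9], risk aversion lowers the critical fractile to $\beta=(1-\alpha)(1-\frac cp)$.

**Corollary 4.1.** *Suppose that $\beta\le\Phi(-a/(2\sqrt g))$, or that $a\le\frac12$ and $\beta\le\frac12$. Then every optimal order is $n\mu+(\Phi^{-1}(\beta)+o(1))\sigma\sqrt n$. In particular, this holds for all prices when $\alpha\ge0.9$ and $a\le0.88$.*

*Proof.* See Appendix A.5.

## 5 Conclusion

Semivariance information survives pooling through one number, $a$. It is both the limiting upper bound on the asymmetry of the total and the share of the variance that nature can place in jumps. In the ranges of Theorem 3.2, nature uses at most one jump size, and the limiting worst-case bound is a one-variable calculation. We have not determined whether one size suffices when $a>\frac12$ and $-a/(2\sqrt g)<z<\sqrt{a/2}$. We also give no rate of convergence in Theorem 3.1.

## Appendix A Proofs

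### A.1 Proof of Theorem 2.1

Let $X=D_1-\mu$ and $m=\mathrm EX_+=\mathrm EX_-$. Since $X_-\le\mu$, we have $m\ge m_2/\mu$. The Cauchy–Schwarz inequality gives
$$\Pr(X<0)\ge m^2/m_2,\qquad \Pr(X>0)\ge m^2/m_1. \tag{A.1}$$
Adding these shows that $m\in I$. Equivalently, $\theta=m^2/m_2$ lies in $[1-b,\frac{1+s}2]$.

**Upper endpoint.** Let $Y$ equal $-m_2/m$ with probability $\theta$ and $m/(1-\theta)$ otherwise, so that $\mathrm EY=0$. We claim that
$$\mathrm E(t-Y)_+^2\le\mathrm E(t-X)_+^2\quad\text{for all }t. \tag{A.2}$$
Since $\mathrm E[X_-(t-X)_+]\ge tm+m_2$, Cauchy–Schwarz gives $\mathrm E(t-X)_+^2\ge\theta(t+m_2/m)_+^2$. This proves (A.2) for $t\le m/(1-\theta)$. For larger $t$, the right side minus the left side has derivative $2\mathrm E(t-X)_+-2t\ge0$.

By conditioning, (A.2) lets us replace the summands one at a time by independent copies $Y_i$. Hence
$$\mathrm E\Big(\sum X_i\Big)_-^2\ge\mathrm E\Big(\sum Y_i\Big)_-^2=\frac{m_2}{\theta(1-\theta)^2}\,\mathrm E(B_{n,\theta}-n\theta)_+^2,$$
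which gives $s_n\le\overline s_n$.

For sharpness, fix $\theta$ in the stated range. Then $Y\ge-\mu$, $\mathrm EY_-^2=m_2$ and $\mathrm EY_+^2=\theta m_2/(1-\theta)\le m_1$. On the event $Y>0$, add an independent centered variable with values $-\varepsilon$ and $v/\varepsilon$, where $v=(m_1-\mathrm EY_+^2)/(1-\theta)$. For small $\varepsilon$, the result shifted by $\mu$ has its distribution in $\mathbb F$. As $\varepsilon\to0$, it converges in probability to $Y$. The negative part of the sum is at most $n\mu$, so its second moment converges.

**Lower endpoint.** For $m\in I$ we have $r\ge m^2/m_2\ge m/\mu$. The two inequalities cannot both be equalities, by (2.1). Hence $\mu r>m$, and $0\le l\le m/r<\mu$. It follows that $0\le\pi_0<r$. Direct substitution shows that $\mu+\xi_m$ has its distribution in $\mathbb F$.

We claim that $\mathrm E(\xi_m-t)_+^2\le\mathrm E(X-t)_+^2$ for all $t$. For $t\ge-l$, Cauchy–Schwarz gives
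$$\mathrm E(X-t)_+^2\ge\frac{(m_1-tm)_+^2}{m_1}=\mathrm E(\xi_m-t)_+^2.$$
The two variables have the same mean and variance. So for $t\le-l$, the claim is equivalent to $\mathrm E(t-X)_+^2\le\pi_0(t+\mu)_+^2$. This holds at $t=-l$ by the previous case, and it is trivial for $t\le-\mu$. It holds in between because $(t-x)_+/(t+\mu)$ is nondecreasing in $t>-\mu$ for every $x\ge-\mu$. Replacing the summands one at a time gives $s_n\ge\underline s_n$, and this bound is attained.

The values of $s_n$ form an interval because $\mathbb F$ is convex and $s_n$ is continuous along segments.

**Limits.** Both extremal families are uniformly bounded, with variances bounded away from zero. Lyapunov's theorem and bounded fourth moments show that the upper semivariance of their standardized sums tends to $\frac12$ uniformly. Thus $\underline s_n\to0$. Also, the ratio in $\overline s_n$ tends uniformly to $1/(2(1-\theta))$, whose minimum is $1/(2b)$. Hence $\overline s_n\to1-g=a$. □

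### A.2 Proof of Theorem 3.1

The probability measures on $[0,\infty]$ form a weakly compact set, and $e_t$ is continuous on $[0,\infty]$. Each $S_K$ is centered with variance at most one. So $\mathrm E(S_K-z)_+$ is continuous in $K$, and the maximum is attained.

**Upper bound.** Let $X=D-\mu$ with the distribution of $D$ in $\mathbb F$. By (A.1), $\Pr(X>0)\le b$. Also $\mathrm E[X;0<X\le A]\ge m_2/\mu-m_1/A$ for $A>0$. Therefore
$$\mathrm E[X^2;X\le A]\ge m_2+\frac{(m_2/\mu-m_1/A)_+^2}{b}\ \longrightarrow\ \frac{m_2}{b}=g\sigma^2\qquad(A\to\infty). \tag{A.3}$$

Take any admissible demands for each $n$, and put $X_{ni}=(D_i-\mu)/(\sigma\sqrt n)$. The measure $\kappa_n(dy)=y^2\sum_i\Pr(X_{ni}\in dy)$ is a probability measure on $[-\mu/(\sigma\sqrt n),\infty)$. Every subsequence has a further subsequence that converges weakly on $[-1,\infty]$ to a measure $\kappa$ on $[0,\infty]$. By (A.3) with $A=\varepsilon\sigma\sqrt n$, we have $\kappa([0,\varepsilon])\ge g$ for all $\varepsilon>0$. Thus $\kappa=g\delta_0+aK$ for some $K$.

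Since $|\mathrm Ee^{itX_{ni}}-1|\le t^2/(2n)$, the characteristic function of $\sum_iX_{ni}$ is $\exp(\int e_t\,d\kappa_n)+o(1)$. So the sum converges in distribution to $S_K$ along the subsequence. Uniform integrability gives $\limsup V_n(z)\le V(z)$.

**Lower bound.** By density, it suffices to treat $K$ with finite support in $(0,\infty)$. Let $L(t)$ be the centered compound Poisson process with Lévy measure $aK(dy)/y^2$. Then $L(t)\ge-dt$ for a constant $d$.

Let $Y$ be independent of $L$, equal to $-\mu$ with probability $1-b$ and to $\mu(1-b)/b$ otherwise. It is centered with variance $g\sigma^2$. Put
$$D=\mu+Y+\mathbf 1_{\{Y>0\}}\,\sigma\sqrt n\,L\Big(\frac1{nb}\Big).$$
For large $n$, we have $D>\mu$ whenever $Y>0$. So $D$ is nonnegative, with mean $\mu$, lower semivariance $m_2$ and variance $g\sigma^2+a\sigma^2=\sigma^2$.

The standardized sum of $n$ independent copies has the law of $\sum_iY_i/(\sigma\sqrt n)+L(N_n/(nb))$, where $N_n$ counts the positive $Y_i$. Since $N_n/(nb)\to1$, this converges in distribution to $S_K$. Hence $\liminf V_n(z)\ge V(z)$, even for identically distributed demands.

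**The order.** The functions $V_n$ and $V$ are 1-Lipschitz and lie between $(-z)_+$ and $\frac12(\sqrt{1+z^2}-z)$. These envelopes merge at $\pm\infty$, so the convergence is uniform. Every $S_K$ has a positive density, so $V$ is an attained maximum of strictly convex functions and is strictly convex. The lower envelope keeps the minimizers of $V_n(z)+\frac cpz$ bounded. They therefore converge to $z^*$. □

### A.3 Proof of Theorem 3.2

Write $S=S_K$. Its density $f$ is a mixture of normal densities with variance $g$, and so is positive and real analytic. Put $h(u)=f(z-u)$.

**Step 1: The contact set.** Define
$$H(y)=\int_0^1(1-u)h(uy)\,du,\qquad H(\infty)=0,\qquad k=\int H\,dK.$$
For an integrable variable $X$,
$$\mathrm E|X|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\mathrm Ee^{itX}}{t^2}\,dt. \tag{A.4}$$
Apply this to $S_{K_\varepsilon}-z$, where $K_\varepsilon=(1-\varepsilon)K+\varepsilon\delta_y$ and $y<\infty$. The factor $e^{-gt^2/2}$ justifies differentiation under the integral. Since $e_t(y)=-t^2\int_0^1(1-u)e^{ituy}du$, Fourier inversion shows that the derivative of $\mathrm E(S_{K_\varepsilon}-z)_+$ at $\varepsilon=0$ is $a(H(y)-k)$.

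Hence $H\le k$, and $K$ is carried by $\mathcal C=\{y:H(y)=k\}$. The function $H$ is positive, analytic and at most $1/y$. So $k>0$, and $\mathcal C$ is a finite subset of $[0,\infty)$.

Now put
$$R(t)=t^2(H(t)-k)=\int_0^t(t-u)(h(u)-2k)\,du,\qquad t\ge0.$$
Then $R\le0$. At $0$ and at each point of $\mathcal C$, we have $R=R'=0$ and $h\le2k$. In particular, for $y\in\mathcal C$,
$$\int_0^yh(u)\,du=2ky,\qquad\int_0^y\Big(\frac y2-u\Big)h(u)\,du=0. \tag{A.5}$$

**Step 2: Identities for the density.** Let $\gamma=g+aK(\{0\})$, and let $\nu(dw)=aK(dw)/w^2$ on $(0,\infty)$. Then $S=\sqrt\gamma Z+L$, where $L$ is centered compound Poisson with Lévy measure $\nu$. We have $\int w^2d\nu=1-\gamma\le a$ and $L\ge-d$, where $d=\int w\,d\nu$.

Put $\ell(x)=\mathrm E(L\mid S=x)$. Then
$$\gamma f'(x)+xf(x)=\ell(x)f(x)=\int w\,[f(x-w)-f(x)]\,\nu(dw). \tag{A.6}$$
The first equality is Tweedie's formula [2], obtained by differentiating the normal mixture. The second is the Poisson identity $\mathrm E[L\psi(L)]=\int w\,\mathrm E[\psi(L+w)-\psi(L)]\,\nu(dw)$.

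Differentiating the mixture again gives $\ell'(x)=\operatorname{Var}(L\mid S=x)/\gamma\ge0$. Consequently,
$$(\log f)''\ge-1/\gamma,\qquad f'>0\ \text{ on }(-\infty,-d). \tag{A.7}$$

**Step 3: Low orders.** Let $x_0$ be the smallest zero of $f'$. By (A.7), $f(x_0-w)\ge f(x_0)e^{-w^2/(2\gamma)}$. Also $1-e^{-v^2/2}\le2v^2/(4+v^2)\le v/2$ for $v\ge0$. So (A.6) gives
$$x_0\ge-\int w\big(1-e^{-w^2/(2\gamma)}\big)\nu(dw)\ge-\frac{a}{2\sqrt g}. \tag{A.8}$$
If $z\le-a/(2\sqrt g)$, then $h$ and $H$ are strictly decreasing on $[0,\infty)$. Hence $K=\delta_0$.

**Step 4: If $z>0$, every $y\in\mathcal C$ is at least $2z$.** Suppose first that $0\in\mathcal C$. Then $h(0)=2k$ and $H'(0)\le0$, so $f'(z)\ge0$. Since $h\le2k$ on the support of $\nu$, (A.6) gives $\gamma f'(z)+zf(z)\le0$. This is a contradiction. Thus $0\notin\mathcal C$ and $\gamma=g$.

Fix $y\in\mathcal C$. By (A.6), $\ell(z-u)h(u)=\int w[R''(u+w)-R''(u)]\,\nu(dw)$. Integrate against $y-u$, and use $R=R'=0$ at $0$, $y$ and $w$. This gives
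$$\int_0^y(y-u)\,\ell(z-u)h(u)\,du=\int w\,R(y+w)\,\nu(dw)\le0. \tag{A.9}$$

Put
$$j(u)=z-\frac y2-\ell(z-u),\qquad \omega(u)=1-e^{-u(y-u)/(2g)}.$$
The function $j$ is nondecreasing. By (A.6), $gh'=(j+\frac y2-u)h$, and hence
$$g(\omega h)'=\Big(\frac y2-u\Big)h+\omega jh.$$
Since $\omega(0)=\omega(y)=0$, (A.5) yields $\int_0^y\omega jh\,du=0$. So $j$ has a zero $u_0\in(0,y)$.

The ratio
$$\frac{\omega(u)}{y-u}=\frac1{2g}\int_0^ue^{-v(y-u)/(2g)}dv$$
is increasing on $(0,y)$. Therefore
$$\int_0^y(y-u)jh\,du=\int_0^y\Big(\frac{y-u}{\omega(u)}-\frac{y-u_0}{\omega(u_0)}\Big)\omega jh\,du\le0.$$
Adding (A.9) gives $(z-\frac y2)\int_0^y(y-u)h\,du\le0$. Thus $y\ge2z$.

**Step 5: Proof of (ii).** Suppose that $\mathcal C$ has at least two points, and let $y_1<y_2$ be the two smallest. On each of $[0,y_1]$ and $[y_1,y_2]$, the function $h-2k$ has integral zero and is not identically zero. So there are $t_1\in(0,y_1)$ and $t_2\in(y_1,y_2)$ with
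$$h(t_1)>h(y_1),\qquad h(t_2)>h(y_1). \tag{A.10}$$

*Case 1: $z\ge\sqrt{a/2}$.* By Step 4,
$$d\le\frac a{y_1}\le\frac a{2z}\le z\le y_1-z.$$
By (A.7), $h$ is then decreasing on $[y_1,\infty)$. This contradicts (A.10).

*Case 2: $a\le\frac12$ and $0<z<\sqrt{a/2}$.* By (A.10), $f$ has a local minimum below $z$. Let $x_1$ be the smallest point with $f'(x_1)=0$ and $f''(x_1)\ge0$. Then $x_0\le x_1<z$, and $f'\le0$ on $[x_0,x_1]$.

For this case, measure all lengths in units of $\sqrt g$. The normal variance becomes one, and $\int w^2d\nu=a/g\le1$. By (A.8),
$$\Delta=x_1-x_0\le\tfrac12+\tfrac1{\sqrt2}.$$
Differentiating (A.6) at $x_1$ gives
$$f(x_1)\le\int w\,f'(x_1-w)\,\nu(dw).$$
We obtain a contradiction by showing that $f'(x_1-w)<wf(x_1)$ for every $w>0$.

This is clear if $w\le\Delta$. Otherwise let $x=x_1-w<x_0$ and $v=f'(x)/f(x)>0$. By (A.7),
$$v\le x_0-x=w-\Delta,\qquad f(x)e^{v^2/2}\le f(x+v)\le f(x_0)\le f(x_1)e^{\Delta^2/2}.$$
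Hence
$$\frac{f'(x)}{wf(x_1)}\le\frac{v}{\Delta+v}\,e^{(\Delta^2-v^2)/2}.$$
The right side is below one if $v\ge\Delta$. It is at most $\frac12e^{3\Delta^2/8}<1$ if $\Delta/2\le v<\Delta$. It is at most $\frac13e^{\Delta^2/2}<1$ if $v<\Delta/2$. This proves the contradiction.

In both cases $K=\delta_y$. Return to the original units, and integrate $gh'=(z-u-\ell(z-u))h$ over $[0,y]$. By (A.5), $\ell\ge-a/y$ and $h(0)\le2k$,
$$2ky\Big(\frac y2-z\Big)=-\int_0^y\ell(z-u)h(u)\,du+g\,(h(0)-h(y))\le2k(a+g)=2k.$$
Thus $y\le z+\sqrt{z^2+2}$.

**Step 6: The case $a\le\frac12$, $z=0$.** We show that every probability measure $K\ne\delta_0$ on $[0,\infty)$ satisfies
$$\mathrm E(S_K)_+<\mathrm EZ_+. \tag{A.11}$$

We use the elementary inequality
$$J(v)=v^2+v\sin v-4(1-\cos v)\ge0\qquad(v\ge0).$$
To check it, note that $J$, $J'$ and $J''$ vanish at $0$, and $J'''=\sin v-v\cos v\ge0$ on $[0,\pi]$. For $v\ge\pi$, we have $J'=v(2+\cos v)-3\sin v>0$.

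Define
$$\zeta(v)=\int_0^1(1-u)(1-e^{iuv})\,du,\qquad \operatorname{Re}\zeta(v)=\frac12-\frac{1-\cos v}{v^2}\in\Big[0,\frac12\Big].$$
The inequality $J\ge0$ has two consequences.

- The function $\operatorname{Re}\zeta(v)/v^2$ is nonincreasing, because its derivative is $-J(v)/v^5$.
- We have $|\zeta|^2\le\frac34\operatorname{Re}\zeta$. Indeed, $J(v)\ge0$ says that $\chi(v)=1-(e^{iv}-1)/(iv)$ lies in the disc $|\chi|^2\le\frac32\operatorname{Re}\chi$. The average $2\zeta(v)=\int_0^12u\,\chi(uv)\,du$ lies in the same disc.

The characteristic function of $S_K$ is $e^{-t^2/2+\eta}$, where $\eta=at^2\int\zeta(ty)\,K(dy)$. Put $\rho=\operatorname{Re}\eta$ and $\tau=at^2/2$. Then $0<\rho\le\tau$ for $t>0$, the ratio $\rho/t^4$ is nonincreasing, and $|\eta|^2\le\frac32\tau\rho$. Taylor's formula gives
$$\operatorname{Re}e^\eta-1\ge\rho-|\eta|^2\int_0^1(1-u)e^{u\tau}du\ge\rho\,Q(t),\qquad Q(t)=1-\frac{3(e^\tau-1-\tau)}{2\tau}.$$
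The function $Q$ changes sign once, from positive to negative, at some $t_0>0$. By (A.4),
$$\pi\big(\mathrm EZ_+-\mathrm E(S_K)_+\big)\ge\int_0^\infty\frac{\rho(t)}{t^4}\,t^2e^{-t^2/2}Q(t)\,dt\ge\frac{\rho(t_0)}{t_0^4}\int_0^\infty t^2e^{-t^2/2}Q(t)\,dt.$$
The last integral equals
$$\sqrt{\frac\pi2}\,\Big[1-\frac3a\Big(\frac1{\sqrt{1-a}}-1-\frac a2\Big)\Big].$$
The bracket is decreasing in $a$, as its power series shows. At $a=\frac12$ it equals $\frac{17}2-6\sqrt2>0$. This proves (A.11).

**Step 7: The case $a\le\frac12$, $z<0$.** Suppose that a maximizer $K$ differs from $\delta_0$. Let $S(t)$ be the Lévy process with $S(1)=S_K$. Each $S(t)/\sqrt t$ has the law of $S_{K'}$ for a rescaled measure $K'$. So (A.11) gives
$$\mathrm E(-S(t))_+<U(t,0)\quad(t>0),\qquad\text{where }U(t,x)=\mathrm E(x-\sqrt t\,Z)_+.$$

The process $X(t)=z-S(t)$ has no upward jumps. Let $T$ be the time at which it first hits $0$, truncated at $1$. Its generator satisfies
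$$\frac\gamma2U_{xx}(t,x)+\int w^2\int_0^1(1-u)\,U_{xx}(t,x-uw)\,du\,\nu(dw)\le\frac12U_{xx}(t,x)=U_t(t,x)$$
for $x\le0$, because the normal density $U_{xx}(t,\cdot)$ is increasing there. By Itô's formula, $U(1-t,X(t))$ stopped at $T$ is a bounded supermartingale.

If $T=1$, then $X(1)\le0$. Also $\Pr(T<1)\ge\Pr(X(1)>0)>0$. The strong Markov property now gives
$$\mathrm E(z-S_K)_+<\mathrm E\,U(1-T,X(T))\le U(1,z)=\mathrm E(z-Z)_+.$$
Subtracting $z$ gives $\mathrm E(S_K-z)_+<\Psi(z)$, which contradicts maximality. □

### A.4 Proof of Theorem 3.3

(i) The point $\Phi^{-1}(1-\frac cp)$ minimizes $\Psi(z)+\frac cpz$, with value $\phi(\Phi^{-1}(1-\frac cp))$. We have $V\ge\Psi$ everywhere, with equality at this point by Theorem 3.2(i).

(ii) First let $a\le\frac12$. Then $V=\max_yW(\cdot,y)$ everywhere, and we need only show that $z^*>0$. Let $K_z$ be a maximizer at $z>0$. By convexity,
$$V(z)-V(0)\le-z\Pr(S_{K_z}>z).$$
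As $z\downarrow0$, we have $K_z\to\delta_0$, since $\delta_0$ is the only maximizer at $0$. So the probability tends to $\frac12>\frac cp$, and $z^*>0$.

Now let $a>\frac12$ and $z_0=\sqrt{a/2}$. Let $\delta_y$ be a maximizer at $z_0$, and put $u=y/\sqrt a$. Theorem 3.2(ii) gives $\sqrt2\le u\le2\sqrt2$. Considering only the event $N\ge1$ and using $a>g$, we get
$$P:=\Pr(S_{\delta_y}>z_0)\ge\big(1-e^{-1/u^2}\big)\,\Phi\Big(u-\frac1u-\frac1{\sqrt2}\Big).$$
The first factor decreases in $u$ and the second increases. On $[\sqrt2,2]$, $[2,\frac52]$ and $[\frac52,2\sqrt2]$, the product is at least $0.221\times0.5$, $0.147\times0.78$ and $0.117\times0.91$, respectively. Hence $P>\frac1{10}\ge\frac cp$.

Both $V$ and $\max_yW(\cdot,y)$ have subgradient $-P$ at $z_0$. After adding $\frac cpz$, both are therefore minimized on $[z_0,\infty)$, where they coincide.

(iii) As $z\to\infty$, Theorem 3.2(ii) gives $y=2z+O(1/z)$ and $\lambda\sim a/(4z^2)$. In the series for $W(z,y)$, the term $j=0$ is exponentially small. The term $j=1$ is asymptotic to $\lambda z$, and the others sum to $O(\lambda^2y)$. Hence $V(z)\sim a/(4z)$. Since $V>0$, we have $z^*\to\infty$ as $\frac cp\to0$, and minimizing $V(z)+\frac cpz$ gives the stated asymptotics. □

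### A.5 Proof of Corollary 4.1

Substitute $v=M+cq-pt$. The objective becomes
$$M+cq-pt+\frac p{1-\alpha}\sup\,\mathrm E\big(t-\min\{D,q\}\big)_+.$$
If $t>q$, lowering $t$ to $q$ reduces it. If $0\le t<q$, lowering $q$ to $t$ reduces it. If $t<0$, the choice $q=t=0$ is better. So $t=q$ at an optimum, and the objective is
$$M+\frac p{1-\alpha}\Big(\sup\,\mathrm E(q-D)_+-\beta q\Big).$$
This is the risk-neutral problem with critical fractile $\beta$, so Theorems 3.1 and 3.3(i) apply. Finally, if $\alpha\ge0.9$ and $a\le0.88$, then $\beta<0.1$ and $a/(2\sqrt g)<1.28<\Phi^{-1}(0.9)$. □

## References

[1] V. Bentkus. On Hoeffding's inequalities. *Annals of Probability*, 32(2):1650–1673, 2004.

[2] B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.

[3] G. D. Eppen. Effects of centralization on expected costs in a multi-location newsboy problem. *Management Science*, 25(5):498–501, 1979.

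[4] J. Gotoh and Y. Takano. Newsvendor solutions via conditional value-at-risk minimization. *European Journal of Operational Research*, 179(1):80–96, 2007.

[5] J. Guo, H. Qiu, Z. Wang, Z. Wang, and X. Zhang. Distributionally robust optimization under mean-covariance ambiguity set and half-space support for bivariate problems. arXiv:2301.03936, 2023.

[6] R. Kaas. The Schmitter problem and a related problem: A partial solution. *ASTIN Bulletin*, 21(1), 1991.

[7] Z. Li and A. Prokhorov. Improved semi-parametric bounds for tail probability and expected loss: Theory and applications. arXiv:2404.02400, 2024.

[8] L. Mattner. Mean absolute deviations of sample means and minimally concentrated binomials. *Annals of Probability*, 31(2):914–925, 2003.

[9] K. Natarajan, M. Sim, and J. Uichanco. Asymmetry and ambiguity in newsvendor models. Working paper, revision of June 1, 2009.

[10] I. Pinelis. On the Bennett–Hoeffding inequality. arXiv:0902.4058, 2009.

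[11] I. Pinelis. Exact Rosenthal-type bounds. *Annals of Probability*, 43(5):2511–2544, 2015.

[12] I. Pinelis. Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables. arXiv:1503.06482, 2015.

[13] H. Scarf. A min-max solution of an inventory problem. In K. J. Arrow, S. Karlin, and H. Scarf, editors, *Studies in the Mathematical Theory of Inventory and Production*, pages 201–209. Stanford University Press, 1958.
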